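# On the Storage Capacity of Hopfield Models with Positively Associated Patterns

Claude

*Autonomous unpublished manuscript*

Keywords: Hopfield model, storage capacity, FKG inequality, susceptibility, critical Ising model

AMS Subject Classification: 82C32 (Primary), 60E15, 60K35, 82B20 (Secondary)

## Abstract

We study the Hopfield model whose patterns are independent samples of an arbitrary unbiased, positively associated (FKG) distribution on $\{-1,+1\}^N$ with susceptibility $\chi_N$. We show that a small universal multiple of $N/\chi_N$ patterns can be stored behind extensive energy barriers, and retrieved up to a small fraction of errors, with probability close to one. No Markov property, mixing rate or higher moment is required. For stationary FKG fields that are not i.i.d. and whose correlations tend to zero, this order is optimal for barriers at any fixed relative distance. For these fields the capacity in Newman's sense is therefore linear if and only if the correlations are summable. Without association, even pairwise independence does not suffice. For the critical planar Ising model the two classical notions of capacity have different exponents: energy barriers persist up to order $N^{1/8}$ patterns, and exact stability up to order $N^{3/16}(\log N)^{-1/16}$.

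## 1 Introduction

An associative memory is meant to store data such as images, in which neighboring coordinates depend strongly on each other. The mathematical theory of such memories, however, mostly deals with independent coin tosses.

The standard example is the Hopfield model [Ho82]. It stores patterns $\xi^1,\dots,\xi^M\in\{-1,+1\}^N$ in the Hebbian couplings $J_{ij}=\frac1N\sum_\mu\xi_i^\mu\xi_j^\mu$. Its Hamiltonian is

$$H_N(\sigma)=-\frac12\sum_{i,j}J_{ij}\sigma_i\sigma_j=-\frac N2\|m(\sigma)\|_2^2,\qquad m(x):=\Big(\frac1N\langle\xi^\mu,x\rangle\Big)_{\mu\le M}.\tag{1}$$

For unbiased i.i.d. spins, McEliece et al. [MPRV87] showed that order $N/\log N$ patterns are fixed points of the retrieval dynamics. Newman [N88] proved that order $N$ patterns are surrounded by energy barriers of height proportional to $N$. Komlós and Paturi [KP88] proved that in this regime the dynamics removes most of the errors from a corrupted pattern.

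Löwe [Lö98] obtained capacities of the same orders when each pattern is a two-state Markov chain. His paper ends with three problems.

- Does the model still work for other sources, for instance whenever the correlations are summable?
- What happens for the two-dimensional Ising model?
- His lower bound on the critical load $\alpha_c$ deteriorates as the correlation grows. Does the true value do so, and can it be bounded with an error uniform in the correlation?

Löwe and Vermet [LV05] later used moderate deviations to bound the capacity for exact storage from below, with Ising patterns among their examples. De Marzo and Iannelli [DI22] treated the Ising chain by a signal-to-noise analysis and simulations. They found a decreasing capacity and proposed the planar case as a problem. The recent papers [CK26] and [St26] concern correlations between different patterns, which we do not consider. We know of no earlier result that determines the order of Newman's capacity when the correlations are not summable.

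In this paper we answer Löwe's questions for positively associated patterns. This class contains the Ising ferromagnets and, more generally, all increasing functions of independent random variables. The answer depends on one number, the variance of the mean activity $N^{-1}\sum_i\xi_i$ of a pattern. For unbiased patterns the capacity is always at least a constant times the reciprocal of this variance. For stationary fields with nontrivial decaying correlations, barriers at any fixed relative distance disappear beyond this order.

The difficulty is that association and summability give no large deviation estimates. Overlaps need not have bounded moments of any order above two on their natural scale. The exponential Chebyshev inequality, on which [N88] and [Lö98] rest, is then useless, and random matrix bounds that require $2+\varepsilon$ moments [Ti18] do not apply either. Our substitute is Lemma 3.3. It says that an associated vector behaves like a sub-Gaussian one if a logarithm is taken *before* the expectation. Adding the patterns one at a time, we can then control exponentially many random variables simultaneously, although each may have heavy tails.

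Section 2 contains the definitions and results. Section 3 develops the probabilistic tools, and Section 4 contains the proofs of the theorems.

## 2 The Setup and the Main Results

Let $h_i(\sigma)=\sum_{j\ne i}J_{ij}\sigma_j$. The parallel dynamics is $(T\sigma)_i=\operatorname{sgn}h_i(\sigma)$, where $\operatorname{sgn}0=1$. A sequential dynamics applies this rule to one site at a time, in any order that visits every site infinitely often. Each change either lowers $H_N$, or preserves it and turns a $-1$ into a $+1$. Hence a sequential dynamics always reaches a fixed point of $T$.

Write $d_H$ for the Hamming distance and $S_\delta(\sigma)$ for the sphere of radius $\lfloor\delta N\rfloor$ around $\sigma$. The first notion of storage requires $T\xi^\nu=\xi^\nu$. The second, Newman's, requires that for some fixed $\varepsilon>0$ and $0<\delta<1/2$

$$\min_{\sigma\in S_\delta(\xi^\nu)}H_N(\sigma)\ge H_N(\xi^\nu)+\varepsilon N.\tag{2}$$

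We prove (2) together with actual retrieval. For $0<\eta\le1/40$ let $\mathcal R_\eta$ be the event that the following hold for every $\nu\le M$ and every $\sigma$:

- (a) Inequality (2) holds with $\delta=\varepsilon=1/20$.
- (b) If $d_H(\sigma,\xi^\nu)\le N/20$, then $d_H(T^t\sigma,\xi^\nu)\le\max\{\eta,0.9^t/20\}N$ for all $t\ge0$.
- (c) If $d_H(\sigma,\xi^\nu)\le N/40$, then every sequential dynamics started at $\sigma$ ends within distance $\eta N$ of $\xi^\nu$.

The patterns are always independent copies of a random vector $\xi$ with $E\xi_i=0$ for all $i$. Its law and $M$ may depend on $N$. Except in Proposition 2.6 and Remark 4.1, we assume that $\xi$ is *associated*, that is, $\operatorname{Cov}(f(\xi),g(\xi))\ge0$ for all coordinatewise increasing $f,g$. Put

$$C_{ij}=E\xi_i\xi_j\ge0,\qquad V=\sum_{i,j}C_{ij},\qquad\chi_N=\frac VN\ge1,\qquad\theta=\frac{M\chi_N}N.$$

Thus $\chi_N$ is the susceptibility, and $\theta$ plays the role of an effective load. Let $X=V^{-1/2}\sum_i\xi_i$.

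Two optional conditions improve the probability estimates. The first is Lindeberg's condition

$$E[X^2;X^2>\gamma M]\to0\quad(N\to\infty)\qquad\text{for every }\gamma>0.\tag{L}$$

It implies $M\to\infty$. The second is

$$Ee^{\langle\xi,v\rangle}\le e^{V\|v\|_\infty^2/2}\qquad\text{for all }v\in\mathbb R^N.\tag{G}$$

Every zero-field pair ferromagnet with free boundary conditions satisfies (G), as does every limit of such measures; see (14) below.

**Theorem 2.1** *There is a universal constant $K$ such that the following hold for every unbiased associated $\xi$ and every $0<\eta\le1/40$.*

1. *For all $N$ and $M$, $P(\mathcal R_\eta)\ge1-K\theta/\eta$.*
2. *If $\theta\le\eta/K$ and (L) holds, then $P(\mathcal R_\eta)\to1$.*
3. *If $\theta\le\eta/K$ and (G) holds, then $P(\mathcal R_\eta)\ge1-3\exp(-\eta N/(K\chi_N))$.*

The height of the barriers and the radii of the basins do not depend on the distribution. For exact storage we lose the usual logarithm. Let $\rho_N=\max_i\sum_jC_{ij}$.

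**Theorem 2.2** *There is a universal constant $K$ such that for every unbiased associated $\xi$ and $N\ge3$,*

$$P(\exists\nu:T\xi^\nu\ne\xi^\nu)\le K\frac{M\rho_N\log N}N.$$

*If the right-hand side is at most one and (L) holds, this probability tends to zero.*

For the converse we consider *stationary FKG sources*. By this we mean that $\xi$ is the restriction to $\Lambda=\{1,\dots,L\}^d$, $N=L^d$, of a stationary, unbiased, associated field $(\zeta_x)_{x\in\mathbb Z^d}$ such that $c(x)=E\zeta_0\zeta_x$ satisfies

$$c(x)\to0\text{ as }|x|\to\infty,\qquad c(x)>0\text{ for some }x\ne0.\tag{3}$$

The second requirement excludes only the classical i.i.d. case. Put $\chi=\sum_xc(x)\in(1,\infty]$, so that $\chi_N\le\chi$ and $\chi_N\to\chi$.

If $\chi<\infty$, Newman's central limit theorem [N80] states that $X$ converges in law to a standard Gaussian. Since $EX^2=1$, the variables $X^2$ are then uniformly integrable. So (L) holds for such a source whenever $M\to\infty$.

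**Theorem 2.3** *Consider a stationary FKG source and fix $0<\delta<1/2$. Suppose either that $\theta\to\infty$, or that $\chi<\infty$ and $M\ge24N/(\chi-1)$. Then*

$$P\Big(\min_{\sigma\in S_\delta(\xi^1)}H_N(\sigma)\le H_N(\xi^1)-\delta^2N\Big)\to1.$$

By exchangeability, all but a vanishing fraction of the patterns then violate (2).

Let $\alpha_c$ be the supremum of those $\alpha>0$ for which there are $\varepsilon,\delta$ such that, with $M=\lfloor\alpha N\rfloor$, all patterns satisfy (2) with probability tending to one. Put $\alpha_c=0$ if there is no such $\alpha$. Part 2 of Theorem 2.1, with $\eta=1/40$, and Theorem 2.3 immediately give the following.

**Corollary 2.4** *For a stationary FKG source, $\alpha_c>0$ if and only if $\sum_xc(x)<\infty$. In that case*

$$\frac1{40K\chi}\le\alpha_c\le\frac{24}{\chi-1}.$$

We give three examples.

*Markov chains.* Let consecutive spins agree with probability $p\in(0,1)$, $p\neq1/2$, and put $r=|2p-1|$. Reversing every second spin in all patterns and configurations preserves the energies and exchanges $p$ and $1-p$. So we may take $p>1/2$. The chain is then associated, with $\chi=(1+r)/(1-r)$, and

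$$\frac{1-r}{80K}\le\alpha_c\le\frac{12(1-r)}r.$$

Thus the true capacity in the spatial model of [Lö98] vanishes for strong correlations, at exactly the order $p(1-p)$.

*Ising models.* The nearest-neighbor model on $\mathbb Z^d$ has $\chi<\infty$ for all $\beta<\beta_c$ [ABF87]. Its capacity is therefore linear in this whole phase. By part 3 of Theorem 2.1 and the Borel–Cantelli lemma, at small load storage holds almost surely for all large $L$.

*Power laws.* Let $\zeta$ be the sign of a centered stationary Gaussian field with covariance comparable to $(1+|x|)^{-a}$, $0<a<d$. It is associated [Pi82], and $c(x)$ is of the same order as this covariance. The barrier capacity is of order $N^{a/d}$.

For i.i.d. spins, exact storage is the more demanding of the two notions. At a critical point the order is reversed, by a power of $N$.

**Theorem 2.5** *Let the patterns be restrictions to $\{1,\dots,L\}^2$ of independent samples of the infinite-volume critical Ising model on $\mathbb Z^2$. Put $M_*=N^{3/16}(\log N)^{-1/16}$. There are constants $0<\kappa_0<K_0<\infty$ such that:*

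1. *If $M\le\kappa_0N^{1/8}$, then almost surely $\mathcal R_{1/40}$ holds for all large $L$. If $M/N^{1/8}\to\infty$, then for each fixed $\delta\in(0,1/2)$ and $\varepsilon>0$ the probability that $\xi^1$ satisfies (2) tends to zero.*
2. *The probability that all patterns are fixed points of $T$ tends to one if $M\le\kappa_0M_*$, and to zero if $M\ge K_0M_*$.*

Finally, summability alone does not give a linear capacity.

**Proposition 2.6** *There is a stationary mixing sequence of pairwise independent unbiased signs with the following property. For every $\alpha>0$ and $0<\delta<1/2$, if $M=\lfloor\alpha N\rfloor$, then with probability tending to one some $\sigma\in S_\delta(\xi^1)$ has $H_N(\sigma)<H_N(\xi^1)$.*

## 3 Preliminaries

For $f:\{-1,+1\}^N\to\mathbb R$ let $\ell_i(f)$ be half the largest change of $f$ caused by flipping spin $i$, and let $\ell(f)=\max_i\ell_i(f)$. Let $\mathcal F_\mu$ be the $\sigma$-field generated by $\xi^1,\dots,\xi^\mu$.

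The first lemma uses standard arguments from the theory of association. Its first part goes back to Newman [N80].

**Lemma 3.1**

1. *For all $f$ and $g$,*
$$|\operatorname{Cov}(f,g)|\le\sum_{i,j}C_{ij}\ell_i(f)\ell_j(g).\tag{4}$$
*In particular $\operatorname{Var}f\le V\ell(f)^2$.*
2. *If $\ell(f)\le V^{-1/2}$ and $|Ef|\le1/2$, then for $s\ge2$*
$$E[f^2;|f|>s]\le16E[X^2;|X|>s/8].$$

**Proof:** 1. Put $F=\sum_i\ell_i(f)\xi_i$ and $G=\sum_i\ell_i(g)\xi_i$. The functions $F\pm f$ and $G\pm g$ are increasing. Hence

$$0\le\operatorname{Cov}(F+f,G-g)+\operatorname{Cov}(F-f,G+g)=2\operatorname{Cov}(F,G)-2\operatorname{Cov}(f,g).$$

The same holds with $-g$ in place of $g$.

2. The functions $U_\pm=\frac12(X\pm(f-Ef))$ are increasing and centered, and $U_++U_-=X$. Let $\varphi(u)=(|u|-s/4)_+^2$, which is even and convex. We have

$$\varphi(2X)\ge\varphi(2U_\pm)+2\varphi'(2U_\pm)U_\mp,$$

and the last term has nonnegative mean by association. Since $f-Ef=U_+-U_-$,

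$$E\varphi(f-Ef)\le\tfrac12E\varphi(2U_+)+\tfrac12E\varphi(2U_-)\le E\varphi(2X)\le4E[X^2;|X|>s/8].$$

On $\{|f|>s\}$ we have $\varphi(f-Ef)\ge f^2/4$. □

**Lemma 3.2** *Assume (L). For $\mu\le M$ let $f_\mu$ be $\mathcal F_\mu$-measurable. Suppose that for each value of $\xi^1,\dots,\xi^{\mu-1}$ it satisfies the hypotheses of Lemma 3.1, part 2, as a function of $\xi^\mu$. Then*

$$\frac1M\sum_\mu\big(f_\mu^2-E[f_\mu^2|\mathcal F_{\mu-1}]\big)\to0\quad\text{in probability.}$$

**Proof:** We have $E[f_\mu^2|\mathcal F_{\mu-1}]\le5/4$. Split $f_\mu^2$ according to whether it exceeds $\gamma M$. By orthogonality of martingale differences, the centered average of the small parts has variance at most $5\gamma/4$. For large $N$, the centered average of the large parts has $L^1$-norm at most $32E[X^2;X^2>\gamma M/64]$. Let $N\to\infty$ and then $\gamma\to0$. □

The next lemma replaces the estimate of a moment generating function. It is essential that $\pi$ is arbitrary and may charge vectors of very different sizes.

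**Lemma 3.3** *For every finitely supported probability measure $\pi$ on $\mathbb R^N$ there is a function $W\ge0$ with $\ell(W)\le V^{-1/2}$ and $EW\le1/2$, hence $EW^2\le5/4$, such that*

$$\log\int\exp\big(\langle\xi,v\rangle-8V\|v\|_\infty^2\big)\,\pi(dv)\le2+\tfrac12W(\xi)^2.$$

**Proof:** Let $D_0=\{v:\sqrt V\|v\|_\infty\le1\}$ and $D_k=\{v:2^{k-1}<\sqrt V\|v\|_\infty\le2^k\}$ for $k\ge1$. We consider only the finitely many $k$ with $\pi(D_k)>0$. For $x\in\mathbb R^N$ put

$$F_k(x)=\log\int e^{\langle x,v\rangle}\,\pi(dv\,|\,D_k).$$

The first and second derivatives of $F_k$ are means and covariances of coordinates of $v$ under a probability measure on $D_k$. Therefore

$$|\partial_iF_k|\le2^kV^{-1/2},\qquad|\partial_i\partial_jF_k|\le4^kV^{-1}.$$

Since $F_k(0)=0$ and $E\xi_i=0$, inequality (4) gives

$$EF_k(\xi)=\int_0^1\sum_i\operatorname{Cov}\big(\xi_i,(\partial_iF_k)(t\xi)\big)\,dt\le\int_0^1\sum_{i,j}C_{ij}\frac{t4^k}V\,dt=\frac{4^k}2.$$

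The function $W_k=2^{-k}(F_k-EF_k)$ has $\ell(W_k)\le V^{-1/2}$, so $EW_k^2\le1$. Define

$$W=\max_k(W_k-2^k)_+.$$

Taking maxima and positive parts preserves the bound on $\ell$. From $(w-a)_+\le w^2/(4a)$ we get $EW\le\sum_{k\ge0}2^{-k-2}=1/2$. Moreover $\operatorname{Var}W\le1$ by (4), however many scales $k$ occur. For every $k$,

$$F_k(\xi)\le\tfrac124^k+2^k(2^k+W)\le2\cdot4^k+\tfrac12W^2.$$

On $D_k$ with $k\ge1$ we have $8V\|v\|_\infty^2\ge2\cdot4^k$. So for every $k\ge0$ the integral in the lemma, taken with respect to $\pi(\cdot|D_k)$, is at most $\exp(2+W^2/2)$. Averaging over $k$ finishes the proof. □

We now add the patterns one at a time and follow an exponential-weights potential. Srivastava and Vershynin [SV13] treat random matrices with heavy-tailed rows by a similar strategy, with a different potential and under assumptions stronger than second moments.

**Lemma 3.4** *Let $\mathcal A$ be a set with $|\mathcal A|\le e^{10M}$. For $a\in\mathcal A$ let $v_a^\mu\in\mathbb R^N$ be $\mathcal F_{\mu-1}$-measurable, with $\sum_{\mu\le M}\|v_a^\mu\|_\infty^2\le1$. Put $Z=\max_a\sum_\mu\langle\xi^\mu,v_a^\mu\rangle$ and let $t>0$.*

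1. *$P(Z\ge t)\le416MV/t^2$.*
2. *Under (L), $P(Z\ge21\sqrt{MV})\to0$.*
3. *Under (G), $P(Z\ge t)\le\exp(10M-t^2/(2V))$.*

**Proof:** Let $\lambda=t/(16V)$ and

$$\Psi_\mu=\frac1{|\mathcal A|}\sum_a\exp\sum_{\nu\le\mu}\big(\lambda\langle\xi^\nu,v_a^\nu\rangle-8V\lambda^2\|v_a^\nu\|_\infty^2\big),\qquad\Psi_0=1.$$

The ratio $\Psi_\mu/\Psi_{\mu-1}$ is an integral as in Lemma 3.3, evaluated at $\xi^\mu$. The measure $\pi$ gives $\lambda v_a^\mu$ a weight proportional to the $a$-th summand of $\Psi_{\mu-1}$, so it is $\mathcal F_{\mu-1}$-measurable. Since $\xi^\mu$ is independent of $\mathcal F_{\mu-1}$, we obtain variables $W_\mu$ with $E[W_\mu^2|\mathcal F_{\mu-1}]\le5/4$ and

$$\lambda Z-8V\lambda^2-10M\le\log\Psi_M\le2M+\tfrac12\sum_\mu W_\mu^2.$$

Thus $Z\ge t$ implies

$$\frac{t^2}{32V}\le12M+\tfrac12\sum_\mu W_\mu^2.\tag{5}$$

The right-hand side has mean at most $13M$, and Markov's inequality proves part 1.

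For $t=21\sqrt{MV}$, (5) forces $\sum_\mu W_\mu^2\ge3M$. By Lemma 3.2 the probability of this tends to zero, which proves part 2.

Under (G), successive conditioning gives $E\exp(s\sum_\mu\langle\xi^\mu,v_a^\mu\rangle)\le e^{s^2V/2}$ for all $s$. Chebyshev's inequality with $s=t/V$ and a union bound prove part 3. □

Let $m^{(\nu)}(x)$ be the vector $m(x)$ without its $\nu$-th coordinate. Let $\mathcal G_\varepsilon$ be the event that

$$\|m^{(\nu)}(\xi^\nu)\|_2\le\varepsilon\qquad\text{for all }\nu,\tag{6}$$

and that for all $0<\delta\le1/20$ and all $x\in\{-1,0,1\}^N$ with at most $\delta N$ nonzero entries,

$$\|m(x)\|_2\le\tfrac58\sqrt\delta+\varepsilon.\tag{7}$$

**Lemma 3.5** *We have $P(\mathcal G_\varepsilon^c)\le12000\,\theta/\varepsilon^2$. If $\theta\le\varepsilon^2/4000$, then $P(\mathcal G_\varepsilon^c)\to0$ under (L), and $P(\mathcal G_\varepsilon^c)\le3\exp(-\varepsilon^2N/(20\chi_N))$ under (G). Here $\varepsilon>0$ may depend on $N$.*

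**Proof:** We construct three maxima of the type in Lemma 3.4 such that $\mathcal G_\varepsilon$ holds whenever all three are below $t=\varepsilon N/3$. All assertions then follow from that lemma.

Let $\mathcal N$ be a $1/100$-net of the unit sphere of $\mathbb R^M$ with $|\mathcal N|\le201^M$. Then $\|u\|_2\le\frac{100}{99}\max_{y\in\mathcal N}\langle y,u\rangle$ for all $u\in\mathbb R^M$.

The first maximum is that of $\sum_{\mu>\nu}y_\mu\langle\xi^\mu,\xi^\nu\rangle$ over $\nu\le M$ and $y\in\mathcal N$. It corresponds to $v^\mu=y_\mu\xi^\nu1_{\{\mu>\nu\}}$, and there are at most $M\,201^M\le e^{10M}$ indices. The second is the same with $\mu<\nu$; for it we reveal the patterns in reverse order. If both are below $t$, then (6) holds.

For the third, put

$$z_i(y)=\sum_\mu y_\mu\xi_i^\mu,\qquad f_{y,\tau}=\sum_i(|z_i(y)|-\tau)_+,$$

where $y\in\mathcal N$ and $\tau\ge0$ is a multiple of $1/100$. For $\tau>\sqrt M$ this function vanishes identically. At most $(201\cdot101)^M\le e^{10M}$ pairs $(y,\tau)$ remain.

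For fixed $i$ the variables $\xi_i^1,\dots,\xi_i^M$ are independent fair signs. Hence

$$E[(|z_i(y)|-\tau)_+\,|\,\mathcal F_\mu]=g_\mu\Big(\sum_{\nu\le\mu}y_\nu\xi_i^\nu\Big)$$

for a deterministic 1-Lipschitz function $g_\mu$. Since a function of a single sign is affine, the martingale decomposition of $f_{y,\tau}$ reads

$$f_{y,\tau}-Ef_{y,\tau}=\sum_\mu\langle\xi^\mu,v^\mu\rangle,\qquad v_i^\mu=\tfrac12\big(g_\mu(u_i^\mu+y_\mu)-g_\mu(u_i^\mu-y_\mu)\big),$$

where $u_i^\mu=\sum_{\nu<\mu}y_\nu\xi_i^\nu$. The vector $v^\mu$ is $\mathcal F_{\mu-1}$-measurable and $\|v^\mu\|_\infty\le|y_\mu|$. So Lemma 3.4 applies to $\max_{y,\tau}(f_{y,\tau}-Ef_{y,\tau})$.

Suppose that this maximum is below $t$. Given $\delta$, let $\lambda=\sqrt{2\log(2/\delta)}$, and round $\lambda-1/\lambda$ up to a multiple $\tau$ of $1/100$. From $u_+\le e^{\lambda u-1}/\lambda$ and $Ee^{\lambda|z_i(y)|}\le2e^{\lambda^2/2}$ we get

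$$Ef_{y,\tau}\le\frac{2N}\lambda e^{-\lambda^2/2}=\frac{\delta N}\lambda.$$

For $x$ as in (7) and $y\in\mathcal N$ it follows that

$$\langle y,m(x)\rangle=\frac1N\sum_ix_iz_i(y)\le\tau\delta+\frac{f_{y,\tau}}N\le\delta\Big(\lambda+\frac1{100}\Big)+\frac\varepsilon3.$$

The function $\sqrt\delta(\lambda+1/100)$ is increasing on $(0,1/20]$ and is less than $0.61$ at $\delta=1/20$. Since $\frac{100}{99}\cdot0.61<\frac58$, this proves (7). □

## 4 Proofs

**Proof of Theorem 2.1:** Let $\varepsilon=\sqrt\eta/1000$. For $K$ large we may assume $\theta\le\varepsilon^2$, since otherwise part 1 is trivial and parts 2 and 3 do not apply. In particular $1/N\le M/N\le\varepsilon^2$. By Lemma 3.5 it suffices to show that $\mathcal G_\varepsilon\subset\mathcal R_\eta$. This step is deterministic and follows the ideas of [N88] and [KP88].

Let $d_H(\sigma,\xi^\nu)=\delta N\le N/20$ and write $\sigma=\xi^\nu-2x$. By (1),

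$$\frac{H_N(\sigma)-H_N(\xi^\nu)}N=2\delta(1-\delta)+2\langle m^{(\nu)}(\xi^\nu),m^{(\nu)}(x)\rangle-2\|m^{(\nu)}(x)\|_2^2.\tag{8}$$

By (7), $\|m(x)\|_2\le0.14$. If $\delta N=\lfloor N/20\rfloor$, then by (6) the right-hand side of (8) is at least $0.0949-0.28\varepsilon-0.0392>1/20$. This proves (a).

Next we claim that for $\eta\le\delta\le1/20$,

$$d_H(\sigma,\xi^\nu)\le\delta N\quad\Longrightarrow\quad d_H(T\sigma,\xi^\nu)\le0.9\,\delta N.\tag{9}$$

Otherwise there is a set $D$ of $\delta'N=\lceil0.9\delta N\rceil\le N/20$ sites at which $\xi_i^\nu h_i(\sigma)\le0$. We have $h_i(\sigma)=\sum_\mu\xi_i^\mu m_\mu(\sigma)-\frac MN\sigma_i$ and $m_\nu(\sigma)\ge0.9$. Summing over $D$ and using the Cauchy–Schwarz inequality, (6) and (7), we get

$$\delta'(0.9-\varepsilon^2)\le\|m^{(\nu)}(\xi^\nu1_D)\|_2\,\|m^{(\nu)}(\sigma)\|_2\le\big(\tfrac58\sqrt{\delta'}+\varepsilon\big)\big(\tfrac54\sqrt\delta+3\varepsilon\big).$$

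Since $\delta\le\delta'/0.9$ and $\varepsilon\le\sqrt{\delta'}/900$, the right-hand side is less than $0.83\,\delta'$. This contradiction proves (9), and iteration gives (b).

Finally, for $\delta\le1/40$ the right-hand side of (8) is at most $0.04875+0.28\varepsilon<1/20$. A sequential dynamics moves by single flips and never raises the energy. Started within distance $N/40$ of $\xi^\nu$, it therefore cannot reach $S_{1/20}(\xi^\nu)$, by (a). It ends at a fixed point inside this sphere, and by (9) that point is within distance $\eta N$ of $\xi^\nu$. This proves (c). □

**Proof of Theorem 2.2:** Put $\varepsilon^2=1/(384\log N)$. For $K$ large we may assume $M\rho_N/N\le\varepsilon^2/4000$. Fix $i$ and $\nu$, and let $Y_\mu=\xi_i^\nu\xi_i^\mu m_\mu(\xi^\nu)$ for $\mu\ne\nu$. Then

$$\xi_i^\nu h_i(\xi^\nu)=1-\frac MN+\sum_{\mu\ne\nu}Y_\mu,$$

and $\sum Y_\mu^2\le\varepsilon^2$ on $\mathcal G_\varepsilon$.

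Given $\xi^\nu$, the $Y_\mu$ are independent, and their first two moments are at most $\rho_N/N$ in absolute value. We use a standard self-normalization argument. The inequality $e^{u-u^2}\le1+u+u^2$ holds for all real $u$. For $\lambda>0$ it yields

$$E\exp\Big(-\lambda\sum Y_\mu-\lambda^2\sum Y_\mu^2\Big)\le e^{(\lambda+\lambda^2)\varepsilon^2}.$$

With $\lambda=1/(16\varepsilon^2)$ we obtain

$$P\Big(\sum Y_\mu\le-\tfrac12,\ \mathcal G_\varepsilon\Big)\le\exp\big(-\lambda/4+2\lambda^2\varepsilon^2\big)=N^{-3}.$$

There are at most $N^2$ pairs $(i,\nu)$. So the probability in the theorem is at most $P(\mathcal G_\varepsilon^c)+1/N$. Since $1/N\le\theta\le M\rho_N/N$, Lemma 3.5 gives both assertions. □

**Remark 4.1** *Part 1 of Theorem 2.1 and the inequality of Theorem 2.2 use association only through (4). They remain true for every unbiased $\xi$ that satisfies (4) with some nonnegative matrix in place of $C$, if $V$ and $\rho_N$ are computed from that matrix. By Föllmer's covariance estimate [Fö82], this covers unbiased Gibbs measures under Dobrushin's uniqueness condition, whatever the signs of their interactions.*

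**Remark 4.2** *Let $\xi$ be a constant vector with a fair random sign with probability $1/N$, and uniformly distributed otherwise. This law is associated and $\chi_N<2$, but $E|X|^q\to\infty$ for every $q>2$. For fixed $\alpha>0$ and $k$, the probability that $k$ out of $\lfloor\alpha N\rfloor$ patterns are constant stays bounded away from zero. For large $k$ these destroy the barrier (a) around a typical pattern. So (L) cannot be omitted from part 2 of Theorem 2.1.*

**Proof of Theorem 2.3:** We lower the energy by replacing a slab of the pattern by plus spins. We write $o_P(a_N)$ for a random variable that tends to zero in probability after division by $a_N$.

Let $B=\{i\in\Lambda:i_1\le2\delta L\}$, and put

$$V_B=\sum_{i,j\in B}C_{ij},\qquad\Delta=\sum_{i,j\in B}(C_{ij}-C_{ij}^2).$$

We first show that for some $\kappa>0$ and all large $L$,

$$V=o(N^2),\qquad\rho_N\le9^d\,\frac VN,\qquad\sum_{i\in B,\,j\in\Lambda\setminus B}C_{ij}^2=o(V),\qquad\Delta\ge\kappa V.\tag{10}$$

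The first relation follows from (3).

For the second, consider the variance of the sum of $\zeta$ over a cube of side $3L$. It is at most $9^dV$, by the triangle inequality in $L^2$. Keeping only the pairs whose first site lies in the central cube shows that it is at least $N\sum_{|x|_\infty<L}c(x)\ge N\rho_N$.

In the third sum, the pairs at distance at most $R$ contribute $O_R(L^{d-1})=o(V)$. The others contribute at most $V\sup_{|x|>R}c(x)$, and $R$ is arbitrary.

For the last relation let $c_*=\max_{x\ne0}c(x)>0$. We have $c_*<1$, because $c(x)=1$ would imply $c(nx)=1$ for all $n$. For large $L$, the pairs whose difference is plus or minus a fixed maximizer give $V_B-|B|\ge c_*|B|$. Hence

$$\Delta\ge(1-c_*)(V_B-|B|)\ge\tfrac12c_*(1-c_*)V_B.$$

Also, for large $L$, at most $1/\delta$ disjoint translates of $B$ cover $\Lambda$. As covariances are nonnegative, $V\le V_B/\delta^2$. This proves (10).

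Let $\sigma^0$ equal $+1$ on $B$ and $\xi^1$ elsewhere. Its distance from $\xi^1$ is $\frac12(|B|-\sum_{i\in B}\xi_i^1)=\delta N+o_P(N)$. Changing $o_P(N)$ spins, by a rule that depends only on $\xi^1$, we obtain $\sigma\in S_\delta(\xi^1)$.

Put $q(x)=\sum_{i,j}C_{ij}x_ix_j$, so that $\ell(q)\le2\rho_N$. By (10), $q(\sigma)-q(\sigma^0)=o_P(V)$. The function $g(\xi^1)=q(\sigma^0)-q(\xi^1)$ has $\ell(g)\le4\rho_N$. By (4) and (10),

$$Eg=\Delta-2\sum_{i\in B,\,j\in\Lambda\setminus B}C_{ij}^2=\Delta+o(V),\qquad\operatorname{Var}g\le16\rho_N^2V=o(V^2).$$

Therefore

$$q(\sigma)-q(\xi^1)=\Delta+o_P(V).\tag{11}$$

Condition (L) holds in both cases of the theorem. In the first case this is because $X^2\le N^2/V=M/\theta$. For the second it was noted in Section 2.

Apply Lemma 3.2 to $f_\mu=V^{-1/2}\langle\xi^\mu,\sigma\rangle$ and to $f_\mu=V^{-1/2}\langle\xi^\mu,\xi^1\rangle$ for $\mu\ge2$, with $f_1=0$. The conditional second moments are $q(\sigma)/V$ and $q(\xi^1)/V$. Together with (1), (11) and $\Delta\ge\kappa V$, this gives

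$$\frac{H_N(\xi^1)-H_N(\sigma)}N=\frac{M\Delta}{2N^2}(1+o_P(1))-2\delta(1-\delta)+o(1).\tag{12}$$

If $\theta\to\infty$, then $M\Delta/N^2\ge\kappa\theta\to\infty$ and we are done.

If $\chi<\infty$, then $\Delta/N\to2\delta\sum_xc(x)(1-c(x))$. To bound this sum from below, consider the finite set $A=\{x:c(x)>3/4\}$, which contains $0$. The function $1-c(x)=2P(\zeta_0\ne\zeta_x)$ is subadditive, so $c>1/2$ on $A+A$. In $\mathbb Z^d$ we have $|A+A|\ge2|A|-1$. Hence $\sum_{x\notin A}c(x)\ge(|A|-1)/2$, and

$$\chi-1\le|A|-1+\sum_{x\notin A}c(x)\le3\sum_{x\notin A}c(x)\le12\sum_xc(x)(1-c(x)).$$

For $M\ge24N/(\chi-1)$ we get $\liminf M\Delta/(2N^2)\ge2\delta$. So (12) is at least $2\delta^2-o_P(1)$. □

**Proof of Theorem 2.5:** In this proof $\kappa$ and $K'$ are positive constants that may change from line to line. The critical Gibbs measure is unique, stationary, symmetric under spin flip, and associated by the FKG inequality. We use three further known facts.

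First (see [MW73], [CHI15]),

$$\kappa(1+|x|)^{-1/4}\le c(x)\le K'(1+|x|)^{-1/4}.\tag{13}$$

Second, by Griffiths' inequality and Newman's Gaussian inequality for zero-field ferromagnets [N75],

$$0\le E\,\xi_{i_1}\cdots\xi_{i_{2p}}\le\sum_{\text{pairings}}\ \prod_{\text{pairs }\{a,b\}}C_{i_ai_b}.\tag{14}$$

Odd moments vanish, so expanding the exponential shows that (14) implies (G).

Third, by Camia, Garban and Newman [CGN14], the magnetization per site at $\beta_c$ in a homogeneous external field $b>0$ is at most $K'b^{1/15}$.

By (13), $\chi_N$ is of order $N^{7/8}$. Part 1 thus follows from part 3 of Theorem 2.1, the Borel–Cantelli lemma and Theorem 2.3.

For part 2 put $A_i(\xi)=\sum_{j\ne i}C_{ij}\xi_j$, and write

$$\xi_i^\nu h_i(\xi^\nu)=\frac{N-1}N+\xi_i^\nu\Big(\frac{M-1}NA_i(\xi^\nu)+r_i^\nu\Big),\tag{15}$$

where

$$r_i^\nu=\frac1N\sum_{\mu\ne\nu}\Big(\xi_i^\mu\sum_{j\ne i}\xi_j^\mu\xi_j^\nu-A_i(\xi^\nu)\Big).$$

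For i.i.d. spins the noise $r_i^\nu$ determines the capacity. Here it will be negligible compared with the term containing $A_i$.

*The noise.* By (14), the Cauchy–Schwarz inequality and (13),

$$E\langle\xi^1,\xi^2\rangle^{2p}=\sum_{i_1,\dots,i_{2p}}(E\,\xi_{i_1}\cdots\xi_{i_{2p}})^2\le((2p-1)!!)^2\Big(\sum_{i,j}C_{ij}^2\Big)^p=O_p(N^{7p/4}).$$

Given $\xi^\nu$, the summands of $r_i^\nu$ are independent and centered. The Marcinkiewicz–Zygmund inequality with $2p=66$ therefore gives

$$\|r_i^\nu\|_{L^{66}}\le K'\sqrt M\,N^{-1/8}.\tag{16}$$

*The tail of $A_i$ from above.* Let $D$ be a finite set and $0\le w_j\le b$ for $j\in D$. By the FKG inequality, the mean of each spin in the field $(tw_j)_{j\in D}$, $0\le t\le1$, is at most its mean in the homogeneous field $b$. Integrating over $t$ yields

$$\log E\exp\sum_{j\in D}w_j\xi_j\le K'|D|\,b^{16/15}.$$

Let $A_{i,k}$ be the part of $A_i$ coming from the sites with $2^k\le|j-i|_\infty<2^{k+1}$. There are $O(4^k)$ such sites, with weights $O(2^{-k/4})$. By the last display and symmetry,

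$$\log Ee^{tA_{i,k}}\le|s_kt|^{16/15}\quad\text{for all real }t,\qquad s_k=K'2^{13k/8}.$$

Let $s=\sum_{2^k\le L}s_k\le K'N^{13/16}$. Hölder's inequality with exponents $s/s_k$ gives $\log Ee^{tA_i}\le|st|^{16/15}$. Hence

$$P(|A_i|>uN^{13/16})\le2e^{-\kappa u^{16}}\qquad(u>0).\tag{17}$$

(The tail exponent 16 is known for the scaling limit of the magnetization [CGN16].)

Now let $M\le\kappa_0M_*$ with $\kappa_0\le1$. Apply (16) and (17) to each of the at most $N^2$ pairs $(i,\nu)$. With probability tending to one, all of them satisfy

$$|r_i^\nu|\le\tfrac14,\qquad|A_i(\xi^\nu)|\le K'N^{13/16}(\log N)^{1/16}=K'N/M_*.$$

For small $\kappa_0$ every expression (15) is then positive.

*The tail of $A_i$ from below.* Fix $i$. Let $n=\lfloor(\log N/(16\log11))^{1/2}\rfloor$, and divide $\Lambda$ into $n^2$ rectangles $Q$ with sides $\lfloor L/n\rfloor$ or $\lceil L/n\rceil$. Let $A_Q=\sum_{j\in Q\setminus\{i\}}C_{ij}\xi_j$. By (13) and (14),

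$$EA_Q^2\ge\kappa L^{-1/2}(L/n)^{15/4},\qquad EA_Q^4\le3(EA_Q^2)^2.$$

By the Paley–Zygmund inequality and symmetry, the event $A_Q\ge\frac12(EA_Q^2)^{1/2}$ has probability at least $3/32>1/11$. These events are increasing. So all of them occur with probability at least $11^{-n^2}\ge N^{-1/16}$, and in that case

$$A_i\ge\kappa n^2L^{-1/4}(L/n)^{15/8}=\kappa n^{1/8}N^{13/16}.$$

The events do not involve $\xi_i$, and the conditional probability of $\xi_i=-1$ given all other spins is bounded below. Consequently

$$P\big(\xi_i=-1,\ A_i\ge\kappa N/M_*\big)\ge\kappa N^{-1/16}.\tag{18}$$

Let $M\ge K_0M_*$, and consider only the first $\lfloor N^{1/8}\rfloor$ patterns. By independence, with probability tending to one some of them lies in the event in (18). By (16), each of them satisfies

$$P(|r_i^\nu|>MN^{-3/16})\le\big(K'N^{1/16}M^{-1/2}\big)^{66}=o(N^{-2}).$$

So with probability tending to one there is a $\nu$ for which (15) is at most

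$$1-\kappa\frac{M-1}{M_*}+\frac M{M_*}(\log N)^{-1/16}.$$

This is negative if $K_0$ and $N$ are large. □

**Proof of Proposition 2.6:** Cut $\mathbb Z$ into blocks by a stationary renewal process whose gaps have length $n\ge1$ with probability proportional to $n^{-2}\log^{-2}(n+1)$. This law is aperiodic and has a finite mean. On each block, independently, put

$$\zeta_j=\operatorname{sgn}\sin2\pi(j\omega+\phi),\qquad(\omega,\phi)\text{ uniform on }[0,1]^2.$$

The sequence is stationary, and it is mixing by the renewal theorem. For $i\ne j$ the pair $(i\omega+\phi,j\omega+\phi)$ is uniform modulo one. Hence the signs are unbiased and pairwise independent. The probability that $\{1,\dots,N\}$ lies in a single block is of order $1/\log N$.

Choose $N$ disjoint intervals $I_k=[\omega_k,\omega_k+\frac1{100N})\subset[\frac18,\frac38]$. Say that a pattern has type $k$ if it lies in a single block, with $\omega\in I_k$ and $\phi\le1/100$. Each type has probability of order $1/(N\log N)$. For fixed $w$, a given type therefore occurs at least $w$ times with probability at least a constant times $(\log N)^{-w}$. Multinomial counts are negatively associated [JP83]. So with probability tending to one, some type $k$ occurs at least $w$ times.

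Let $x_j=\sin(2\pi j\omega_k)$. For large $N$, every pattern of type $k$ satisfies

$$\langle\xi^\mu,x\rangle\ge\sum_{j=1}^N\sin^22\pi(j\omega+\phi)-\frac{4\pi N}{100}\ge\frac N4,$$

because the sum is $N/2+O(1)$ uniformly in $\omega\in[\frac18,\frac38]$. Thus $\|m(x)\|_2\ge\sqrt w/4$. A convex function on $[-1,1]^N$ attains its maximum at a vertex, and $w$ was arbitrary. Hence

$$\max_{\sigma\in\{-1,+1\}^N}\|m(\sigma)\|_2\to\infty\quad\text{in probability.}\tag{19}$$

Now suppose that no point of $S_\delta(\xi^1)$ has lower energy than $\xi^1$. Put $s=\|m(\xi^1)\|_2$ and $n=\lfloor\delta N\rfloor$. By (1) and the triangle inequality, $\|m(\xi^11_D)\|_2\le s$ whenever $|D|=n$. Averaging over subsets of size $n$ gives $\|m(\xi^11_D)\|_2\le sN/n$ whenever $|D|\ge n$. Every configuration has the form $\pm(\xi^1-2\xi^11_D)$ with $|D|\ge N/2$. So the maximum in (19) is at most $s(1+2N/n)$.

Since $Es^2=1+(M-1)/N$ is bounded, (19) shows that the probability of our supposition tends to zero. □

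We close with the limits of these results. The constant $K$ produced by our proof is very large, and we determine the order of the capacity but not an exact threshold. When $\chi=\infty$, Theorem 2.3 excludes barriers only at a fixed relative distance $\delta$, and Theorem 2.5 shows that patterns can remain fixed points well beyond that load. Finally, for a general summable FKG source we obtain storage with probability tending to one. We have proved the almost sure version only under (G).

## References

[ABF87] M. Aizenman, D.J. Barsky, R. Fernández; The phase transition in a general class of Ising-type models is sharp; J. Stat. Phys. 47, 343–374 (1987)

[CGN14] F. Camia, C. Garban, C.M. Newman; The Ising magnetization exponent on $\mathbb Z^2$ is 1/15; Prob. Th. Rel. Fields 160, 175–187 (2014)

[CGN16] F. Camia, C. Garban, C.M. Newman; Planar Ising magnetization field II. Properties of the critical and near-critical scaling limits; Ann. Inst. H. Poincaré Probab. Statist. 52, 146–161 (2016)

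[CHI15] D. Chelkak, C. Hongler, K. Izyurov; Conformal invariance of spin correlations in the planar Ising model; Ann. Math. 181, 1087–1138 (2015)

[CK26] A. Callegaris, Y. Kabashima; Dynamical mean-field theory for associative memory with block-correlated patterns; arXiv:2610.40060 (2026)

[DI22] G. De Marzo, G. Iannelli; Effect of spatial correlations on Hopfield Neural Network and Dense Associative Memories; arXiv:2207.05218 (2022)

[Fö82] H. Föllmer; A covariance estimate for Gibbs measures; J. Funct. Anal. 46, 387–395 (1982)

[Ho82] J.J. Hopfield; Neural networks and physical systems with emergent collective computational abilities; Proc. Nat. Acad. Sci. USA 79, 2554–2558 (1982)

[JP83] K. Joag-Dev, F. Proschan; Negative association of random variables with applications; Ann. Statist. 11, 286–295 (1983)

[KP88] J. Komlós, R. Paturi; Convergence results in an associative memory model; Neural Networks 1, 239–250 (1988)

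[Lö98] M. Löwe; On the storage capacity of Hopfield models with correlated patterns; Ann. Appl. Prob. 8, 1216–1250 (1998)

[LV05] M. Löwe, F. Vermet; The storage capacity of the Hopfield model and moderate deviations; Statist. Prob. Lett. 75, 237–248 (2005)

[MPRV87] R. McEliece, E. Posner, E. Rodemich, S. Venkatesh; The capacity of the Hopfield associative memory; IEEE Trans. Inf. Th. 33, 461–482 (1987)

[MW73] B.M. McCoy, T.T. Wu; The Two-Dimensional Ising Model; Harvard University Press (1973)

[N75] C.M. Newman; Gaussian correlation inequalities for ferromagnets; Z. Wahrsch. Verw. Gebiete 33, 75–93 (1975)

[N80] C.M. Newman; Normal fluctuations and the FKG inequalities; Comm. Math. Phys. 74, 119–128 (1980)

[N88] C.M. Newman; Memory capacity in neural network models: rigorous lower bounds; Neural Networks 1, 223–238 (1988)

[Pi82] L.D. Pitt; Positively correlated normal variables are associated; Ann. Prob. 10, 496–499 (1982)

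[St26] M. Stojnic; Capacity of the Hopfield-Hebbian dynamics with correlated patterns; arXiv:2610.38437 (2026)

[SV13] N. Srivastava, R. Vershynin; Covariance estimation for distributions with $2+\varepsilon$ moments; Ann. Prob. 41, 3081–3111 (2013)

[Ti18] K. Tikhomirov; Sample covariance matrices of heavy-tailed distributions; Int. Math. Res. Not. 2018, 6254–6289 (2018)
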